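# Tower Growth of the Number of Bins in Multi-Stage Quadratic Cheap Talk with a Uniform Source

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fine the equilibrium quantizers of $N$-stage cheap talk can be. The source is i.i.d. and uniform on $[0,1]$, the costs are quadratic and undiscounted, and the encoder has bias $b$ and does not observe the decoder's actions. For every $0<|b|<1/4$, we show that the largest number of first stage bins in a perfect Bayesian equilibrium is a tower of exponentials of height $N+O_b(1)$. The same holds for the number of equilibrium costs and for the reciprocal of the least first stage distortion. For $|b|\ge 1/4$, there is one bin at every horizon. Thus the finiteness statement of Sarıtaş, Yüksel and Gezici cannot be strengthened to any elementary bound in $N$, even for the standard example of Crawford and Sobel. The lower bound rests on a commutator construction of Solovay–Kitaev type for the maps that carry one bin edge to the next.

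## 1 Introduction

In cheap talk, an informed encoder sends a costless message to a decoder whose objective differs from the encoder's. Crawford and Sobel [2] showed that this misalignment forces the encoder to quantize. Sarıtaş, Yüksel and Gezici [1] asked whether quantization persists when the game is repeated. Their Theorem 2.4 states that, for an i.i.d. source whose single-stage game has finitely many equilibria, each with finitely many bins, every stage of the $N$-stage game has finitely many bins. We ask how much of a restriction this is, and answer the question for the uniform source.

Let $m_0,\dots,m_{N-1}$ be independent and uniform on $[0,1]$. At stage $k$, the encoder sends a real message $x_k=\gamma_k^e(m_{[0,k]},x_{[0,k-1]})$, and the decoder takes an action $u_k=\gamma^d_k(x_{[0,k]})\in[0,1]$. The policies are Borel. The encoder may also use a private random seed independent of the source, although our constructions do not need one. The costs are
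$$
J^e=\mathbb E\sum_{k=0}^{N-1}(m_k-u_k-b)^2,\qquad J^d=\mathbb E\sum_{k=0}^{N-1}(m_k-u_k)^2 .
$$
As in [1], Nash equilibria are understood in the perfect Bayesian sense. A pair of policies is an **equilibrium** if

- **(E1)** $u_k=\mathbb E[m_k\mid x_{[0,k]}]$ almost surely for every $k$, and
- **(E2)** at each information set of the encoder, its policy minimizes its expected remaining cost against $\gamma^d$.

By (E1), $J^e=J^d+Nb^2$ in every equilibrium. In the equilibria that we construct, both players treat each unused message as a fixed used one, so the decoder is also optimal off the equilibrium path.

We study three quantities:

- $B_N$, the supremum over equilibria of the number of points in the support of $u_0$, that is, of first stage bins;
- $D_N$, the infimum over equilibria of $\mathbb E(m_0-u_0)^2$;
- $V_N$, the set of equilibrium values of $J^d$, with $V_0=\{0\}$.

Let $\operatorname{tow}(j)=1$ for $j\le0$ and $\operatorname{tow}(j+1)=2^{\operatorname{tow}(j)}$ for $j\ge0$.

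### 1.1 Literature Review

For the uniform source, $B_1$ is the largest integer $B$ with $2|b|B(B-1)<1$ [2]. Kazıklı et al. [3] study the number of single-stage bins for log-concave sources, with the multi-stage theorem of [1] as one motivation. Golosov et al. [4] obtain full revelation in finitely many stages, but their source is constant over time.

Multiple single-stage equilibria can serve as rewards and punishments over a finite horizon [5], and equilibrium costs can be described recursively through continuation values [6]. In cheap talk, continuation costs act like burned money, which can support separation [7, 8]. Kuvalekar, Lipnowski and Ramos [9] prove an equivalence between discounted repeated cheap talk without feedback and cheap talk with capped money burning. The long-run payoffs of patient players are studied in [10, 11]. Our problem differs in that only finitely many amounts can be burned, and they are generated by the game itself. We know of no earlier work that determines the growth of $B_N$ in $N$.

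Our proofs borrow several ideas:

- The bound on the number of actions that share a continuation cost is from [1].
- Producing very small motions by nested commutators is the idea of the Solovay–Kitaev theorem [12]. Ghys [13] controls such commutators for analytic maps on shrinking complex domains.
- Short words that reach many points force sets to expand. This principle is used for finite groups in [14], and related small-scale estimates for compact groups appear in [15].

We prove the versions that we need.

### 1.2 Contributions

The following hold for the model above with $0<|b|<1/4$, where $c$ depends only on $b$.

(i) We prove that $\operatorname{tow}(N-c)\le B_N\le\operatorname{tow}(N+c)$, and that $\#V_N$ and $1/D_N$ obey the same bounds. For example, at $b=1/5$ the single-stage game has at most two bins, yet $B_N$ outgrows every fixed iterate of the exponential function.

(ii) For $1\le r\le N$, we construct an equilibrium in which all bins of the first $r$ stages have length at most $1/\operatorname{tow}(N-cr)$. Hence a positive fraction of the stages can have tower-type precision simultaneously, although no stage is ever fully revealing.

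## 2 Multi-Stage Cheap Talk: Structure and Upper Bound

By the reflection $m\mapsto1-m$, we may assume $b>0$. All implied constants depend only on $b$. A set $A$ is *$\epsilon$-dense in* an interval if every point of the interval is within $\epsilon$ of $A$.

### 2.1 Equilibria as Tilings

The *label* of an interval $[a,a']$ is
$$
L(a,a')=\frac{a+a'}2+\frac{(a'-a)^2}{8b}.
$$
It lies inside the interval when $a'-a<4b$. For $A\subset\mathbb R$, an *$A$-tiling* is a sequence $a_0<\dots<a_B=a_0+1$ with $L(a_{i-1},a_i)\in A$ for all $i$. Its bin lengths are $\ell_i=a_i-a_{i-1}$, and its *value* is
$$
a_0+\frac12+\frac1{12b}\sum_i\ell_i^3 . \tag{1}
$$
Put $A_n=-V_n/(2b)$ and $q=\lfloor 1/(2b)\rfloor+1$.

**Theorem 2.1.** *For every $b>0$ and $n\ge0$, the set $A_n$ is finite and the following hold.*

*(i) Every equilibrium of the $(n+1)$-stage game determines an $A_n$-tiling with value $-J^d/(2b)$. After the tiling is translated to $[0,1]$, the action $u_0$ is almost surely the midpoint of the bin containing $m_0$.*

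*(ii) Every $A_n$-tiling arises in this way from a deterministic equilibrium. After a bin with label $y$, play may continue with any deterministic $n$-stage equilibrium of decoder cost $-2by$.*

*(iii) $B_{n+1}\le q\,\#A_n$ and $\#A_{n+1}\le(\#A_n+1)^{q\,\#A_n}$.*

*Proof.* Assume inductively that $V_n$ is finite and that its elements are attained by deterministic equilibria.

(i) Write $u(x)=\gamma_0^d(x)$. After the message $x$, the encoder's optimal expected cost in the remaining stages depends only on $x$, because the future source is independent of the past. Denote this cost by $G(x)+nb^2$.

Condition on $x_0=x$ and regard $m_0$ as part of the seed. The continuation inherits (E2), and it inherits (E1) for almost every $x$. Hence, for almost every $x$, the decoder's continuation cost is $G(x)\in V_n$.

The encoder chooses $x$ to minimize $(m_0-b-u(x))^2+G(x)$. Differences of these functions are affine in $m_0$, so the source values for which $x$ is optimal form a closed interval. By (E1), this interval contains $u(x)$ for almost every $x$. Thus, outside a null set of messages,
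$$
b^2+G(x)\le (u(x)-b-u(x'))^2+G(x').
$$
It follows that equal actions have equal $G$, and that distinct actions with equal $G$ are at least $2b$ apart. There are therefore at most $q\,\#V_n$ actions.

The actions of positive probability are induced on consecutive intervals, with edges $0=\alpha_0<\dots<\alpha_B=1$. By (E1), they are the midpoints of these intervals. If $G_i$ is the continuation cost of bin $i$, indifference at $\alpha_i$ reads
$$
(\ell_i/2-b)^2+G_i=(\ell_{i+1}/2+b)^2+G_{i+1}. \tag{2}
$$
Equivalently, $G_i+2bL(\alpha_{i-1},\alpha_i)$ does not depend on $i$. Call this constant $-2ba_0$ and put $a_i=a_0+\alpha_i$. Then $L(a_{i-1},a_i)=-G_i/(2b)\in A_n$. Substituting into $J^d=\sum_i\ell_i(\ell_i^2/12+G_i)$ shows that $-J^d/(2b)$ equals (1).

(ii) Let the encoder report the index of the bin, let the decoder choose its midpoint, and continue as stated. Any other message is treated as message $1$. The encoder's cost of message $i$ minus that of message $i+1$ is increasing in $m_0$, and it vanishes at $\alpha_i$ by (2). So message $i$ is optimal on bin $i$, and (E1) and (E2) hold.

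(iii) The first bound was proved in (i), and by (ii) it applies to every $A_n$-tiling. For the second bound, it suffices to show that the sequence of labels determines the tiling.

Let $(a_i)$ and $(\tilde a_i)$ have the same labels. Put $e_i=a_i-\tilde a_i$ and $\bar\ell_i=(\ell_i+\tilde\ell_i)/2$. Subtracting the labels gives
$$
e_i=\frac{\bar\ell_i-2b}{\bar\ell_i+2b}\,e_{i-1}.
$$
Each factor has modulus less than one, whereas $e_B=e_0$. Hence all $e_i$ vanish. This also completes the induction. ∎

**Remark 2.1.** For $N\ge3$, the recursion in [1] needs finitely many equilibria in a stage *with continuation costs*, while the assumption made there concerns the single-stage game. Part (iii) supplies this step for the uniform source, so we do not rely on [1, Theorem 2.4].

**Corollary 2.1.** *For $b>0$, each of $B_N$, $\#V_N$ and $1/D_N$ is at most $\operatorname{tow}(N+c)$ for some $c=c(b)$. If $b\ge1/4$, then $B_N=1$ for all $N$.*

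*Proof.* Let $h_n=4q(\#A_n)^2\ge4q$. Since $\#A_{n+1}\le2^{q(\#A_n)^2}$, we have $h_{n+1}\le h_n2^{h_n/2}\le2^{h_n}$. This bounds $\#V_N$ and $B_N$. By convexity, $D_N\ge1/(12B_N^2)$.

If $V_n$ is a single point, (2) gives $\ell_i=\ell_{i+1}+4b$. For $b\ge1/4$ this allows only one bin, so $V_{n+1}$ is again a single point. ∎

### 2.2 Equilibrium Costs at a Fixed Precision

Playing one equilibrium after another, regardless of the earlier messages, gives
$$
A_n+A_{n'}\subset A_{n+n'}. \tag{3}
$$

**Theorem 2.2.** *Let $0<b<1/4$.*

*(i) There is $\mu\in(0,1/2)$ with $-\mu\in A_1$.*

*(ii) For every $\epsilon>0$ there is $n(\epsilon)$ such that, for every integer $r\ge1$, the set $A_{rn(\epsilon)}$ is $\epsilon$-dense in an interval of length $r$.*

*Proof.* (i) Take the largest $B$ with $2bB(B-1)<1$, and the lengths $\ell_i=\ell_B+4b(B-i)$ that sum to one. Then $0<\ell_B\le4b$. All labels are equal, and we translate the tiling so that they are $0$. The last label is at most $a_B=a_0+1$, so $a_0\ge-1$ and the value exceeds $-1/2$. The value is negative because $J^d>0$.

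(ii) Let $G_1,G_2\in V_n$ with $\Delta=G_1-G_2\in[0,1/4)$. The lengths $\ell_{1,2}=\frac12\pm2(b-\Delta)$ are positive and satisfy (2). The resulting decoder cost is
$$
\frac{G_1+G_2}2+\frac1{48}+b^2-\Delta^2\in V_{n+1}.
$$
In particular, $V_1$ contains $1/48+b^2$ as well as the babbling cost $1/12$. These differ by $1/16-b^2\in(0,1/4)$.

Comparing the pairs $(G_1,G_2)$ and $(G_2,G_2)$, we see that a difference $\Delta\in(0,1/4)$ in $V_n$ yields the difference $\Delta/2-\Delta^2\in(0,\Delta/2)$ in $V_{n+1}$. So some $A_j$ has two points at a distance $\delta\in(0,\epsilon]$. By (3), $A_{rj\lceil1/\delta\rceil}$ contains an arithmetic progression of step $\delta$ that spans length at least $r$. ∎

## 3 Multi-Stage Cheap Talk: Lower Bound

From now on, $0<b<1/4$. A fine set $A$ admits exponentially many tilings, but counting them is not enough, since their values could coincide or cluster. We will show that the values fill an interval at a much finer scale than $A$ does.

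### 3.1 Runs of Bins

Let
$$
\Lambda(t)=2\sqrt{b^2+2bt}-2b=2t+O(t^2),
$$
so that $L(a,a+\Lambda(y-a))=y$. To track both a bin edge and the sum of cubes in (1), define
$$
T_y(a,w)=(a',w')=(a+\ell,\;w+\ell^3),\qquad \ell=\Lambda(y-a).
$$
We call $\ell$ the *step*, and allow it to be negative. Differentiation gives
$$
\frac{\partial a'}{\partial a}=\frac{\ell-2b}{\ell+2b},\qquad \frac{\partial a'}{\partial y}=\Lambda'(y-a)=\frac{4b}{\ell+2b}. \tag{4}
$$
Since $L$ is symmetric and $\ell^3$ is odd, $T_yT_y$ is the identity wherever $|\ell|<2b$.

A *run* is a finite sequence $p_i=T_{y_i}p_{i-1}$, with labels $y_i$. It is *forward* if all steps are positive and *backward* if all are negative. Reversing a backward run gives a forward run with the same labels. We use the maximum norm $\|\cdot\|$, and squares are parallel to the axes.

The next result turns an approximate run into an exact tiling.

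**Theorem 3.1.** *Let $\eta>0$. Suppose that $p_i=(a_i,w_i)$, $0\le i\le B$, and $y_1,\dots,y_B\in A$ satisfy*
$$
\ell_i:=\Lambda(y_i-a_{i-1})\in[20\eta,b],\qquad \sum_i\|p_i-T_{y_i}p_{i-1}\|\le\eta,\qquad |a_B-a_0-1|\le\eta .
$$
*Then there is an $A$-tiling whose bin lengths are within $10\eta$ of the $\ell_i$, and whose value is $a_0+\frac12+\frac{w_B-w_0}{12b}+O(\eta)$.*

*Proof.* For $|\gamma|\le4\eta$, consider the exact run with the same labels and with $\tilde a_0=a_0+\gamma$. By (4), $a\mapsto a'$ is $1$-Lipschitz for $a\le y$, and $\Lambda$ is $2$-Lipschitz on $[0,\infty)$. Also, $y_i-a_{i-1}\ge\ell_i/2\ge10\eta$. Induction gives $|\tilde a_i-a_i|\le5\eta$ and $|\tilde\ell_i-\ell_i|\le10\eta$.

Thus $0<\tilde\ell_i<2b$ and $\sum_i\tilde\ell_i\ge1-10\eta\ge1/2$. Consequently,
$$
\Big|\frac{d\tilde a_B}{d\gamma}\Big|=\prod_i\frac{2b-\tilde\ell_i}{2b+\tilde\ell_i}\le\exp\Big(-\frac1b\sum_i\tilde\ell_i\Big)<\frac12 .
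$$
The function $\gamma\mapsto\tilde a_B-\tilde a_0-1$ has modulus at most $2\eta$ at $0$ and derivative at most $-1/2$. It therefore vanishes for some $|\gamma|\le4\eta$, which gives a tiling. Finally,
$$
\sum_i\tilde\ell_i^3=\sum_i\ell_i^3+O\Big(\eta\sum_i\ell_i^2\Big)=w_B-w_0+O(\eta).\qquad∎
$$

**Corollary 3.1.** *There are $C_1\ge1$ and $\epsilon_1\in(0,1)$ with the following property. If $0<\epsilon\le\epsilon_1$ and $A$ is $\epsilon$-dense in $[v-\frac12,v+\frac12]$, then some $A$-tiling has all bin lengths at most $C_1\epsilon$ and value within $C_1\epsilon$ of $v$.*

*Proof.* Put $a_0=v-\frac12$ and $B=\lfloor1/(50\epsilon)\rfloor$. Build a run by choosing $y_i\in A$ within $\epsilon$ of $L(a_{i-1},a_0+i/B)$. By (4), $|a_i-a_0-i/B|\le2\epsilon$. For small $\epsilon$, the steps lie in $[46\epsilon,60\epsilon]$ and their cubes sum to $O(\epsilon^2)$. Apply Theorem 3.1 with $\eta=2\epsilon$. ∎

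### 3.2 The Gain from One Additional Stage

For a large integer $K$, put
$$
d=\big\lfloor\sqrt{\log_2K}\big\rfloor,\qquad M=2^d,\qquad \eta=2^{-M}. \tag{5}
$$
Then $M$, $4^d$ and $(Cd)^d$ are $K^{o(1)}$ for fixed $C$, while $\eta$ is eventually smaller than every fixed power of $1/K$. All $o(\cdot)$ terms refer to $K\to\infty$ and are uniform in everything except $b$.

The main technical result says that runs reach most of a small square with precision $\eta$, even though their labels are available only with polynomial precision. Its proof is in Appendix A.

**Theorem 3.2.** *There is $P=P(b)>0$ such that the following holds for all large $K$, with $\tau=2(1+3/K)K^{-P/2}$. Let $p_0=(a_0,w_0)$, let $A$ be finite and $K^{-P}$-dense in $[a_0-5/K,a_0+5/K]$, and fix a direction, forward or backward.*

*Consider the runs in that direction which start within $\eta$ of $p_0$, have labels in $A$, and have steps of modulus in $[K^{-2},3K^{-2}]$. There is a square $Q$ of side $\tau$, within distance $O(1/K)$ of $p_0$, such that every point of $Q$ outside an exceptional set of area $o(\tau^2)$ is within $\eta$ of the endpoint of such a run.*

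We remove the exceptional set by building a tiling from both ends. Take $\mu$ from Theorem 2.2 and fix $\lambda=\frac1{10}\min\{b,\frac12-\mu\}$.

**Theorem 3.3.** *There is $\epsilon_0=\epsilon_0(b)>0$ such that the following holds for all large $K$. Let $A$ be finite, $\epsilon_0$-dense in $[z-2,z+2]$, and $K^{-P}$-dense in $[z-\lambda,z+\lambda]$. Then the values of $A$-tilings are $O(\eta)$-dense in $[z-\mu-\lambda,\,z-\mu+\lambda]$.*

*Proof.* By translation, let $z=0$. Given $v$ with $|v+\mu|\le\lambda$, put
$$
w_*=\frac{\lambda^3}2,\qquad a_-=v-\frac12-\frac{w_*}{12b},\qquad a_+=a_-+1 .
$$
Then $-3/2<a_-<-\lambda$ and $\lambda<a_+<1$. We construct an approximate run from $(a_-,0)$ to $(a_+,w_*)$.

*Coarse runs.* Start at $(a_-,0)$. At position $a$, use a label in $A\cap[a+\epsilon_0,a+3\epsilon_0]$, and stop as soon as $a\ge-\lambda/2$. For small $\epsilon_0$, the steps lie in $[\epsilon_0,7\epsilon_0]$, and the endpoint is $p_-=(-\lambda/2,0)+O(\epsilon_0)$. In the same way, a backward run from $(a_+,w_*)$ ends at $p_+=(\lambda/2,w_*)+O(\epsilon_0)$.

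*Fine runs.* Apply Theorem 3.2 forward from $p_-$ and backward from $p_+$. We obtain squares $Q_\pm$ of side $\tau$ whose centers $c_\pm$ satisfy
$$
c_+-c_-=(\lambda,\lambda^3/2)+O(\epsilon_0+1/K).
$$

*Connection.* The equations $\ell_1+\ell_2=S$ and $\ell_1^3+\ell_2^3=W$ are solved by
$$
\ell_{1,2}=\frac S2\Big(1\pm\sqrt{(4W/S^3-1)/3}\Big).
$$
At $(S,W)=(\lambda,\lambda^3/2)$, this equals $\frac\lambda2(1\pm1/\sqrt3)$. Hence, for a sufficiently small fixed $\epsilon_0$ and all large $K$, there is a run from $c_-$ to $c_+$ with two steps, both in $[\lambda/5,4\lambda/5]$.

Its labels lie in $[-\lambda,\lambda]$. Replace them by points $y',y''\in A$ within $K^{-P}$, and let $\Phi=T_{y''}T_{y'}$. Then $\Phi(c_-)=c_++O(K^{-P})=c_++o(\tau)$.

By (4), $\Phi$ is bi-Lipschitz on $Q_-$ with a constant independent of $K$. It therefore maps a concentric subsquare, whose side is a fixed multiple of $\tau$, into $Q_+$. Within this subsquare, the exceptional set of $Q_-$ and the preimage of the exceptional set of $Q_+$ have area $o(\tau^2)$. So there is a point $p$ such that neither $p\in Q_-$ nor $\Phi(p)\in Q_+$ is exceptional.

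Now concatenate five runs:

1. the coarse forward run;
2. a fine forward run ending within $\eta$ of $p$;
3. the two steps from $p$ to $\Phi(p)$;
4. the reversal of a fine backward run ending within $\eta$ of $\Phi(p)$;
5. the reversal of the coarse backward run.

The four junctions have errors at most $\eta$ each. For large $K$, all steps lie in $[K^{-2},b]\subset[80\eta,b]$. Theorem 3.1, applied with $4\eta$, gives an $A$-tiling of value $a_-+\frac12+w_*/(12b)+O(\eta)=v+O(\eta)$. ∎

### 3.3 The Number of Bins in the $N$-Stage Game

**Theorem 3.4.** *Consider the game of Section 1 with $0<|b|<1/4$. There is an integer $c=c(b)$ such that, for all $N\ge1$:*

*(i) Each of $B_N$, $\#V_N$ and $1/D_N$ lies between $\operatorname{tow}(N-c)$ and $\operatorname{tow}(N+c)$.*

*(ii) For every $1\le r\le N$, there is a deterministic equilibrium in which, after every history, all bins of stages $0,\dots,r-1$ have length at most $1/\operatorname{tow}(N-cr)$.*

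*Proof.* Put $H_j=\operatorname{tow}(j+j_0)$ and $K_j=2^{H_j^4}$. Let $\eta_j$ be given by (5) with $K=K_j$. Then
$$
\log_2(1/\eta_j)=2^{H_j^2},\qquad \log_2\big(K_{j+1}^{P}\big)=P\,2^{4H_j}.
$$
Fix $j_0$ so large that, for all $j\ge0$, Theorem 3.3 applies to $K_j$ and its error $O(\eta_j)$ is at most $K_{j+1}^{-P}$. We may also assume that $K_j^{-P}\le1/\operatorname{tow}(j)$.

By Theorem 2.2(ii), some $A_{n_0}$ is $\min\{\epsilon_0,K_0^{-P}\}$-dense in an interval $[z_0-2,z_0+2]$. Put $z_j=z_0-j\mu$. By (3) and Theorem 2.2(i), $A_{n_0+j}$ is $\epsilon_0$-dense in $[z_j-2,z_j+2]$ for every $j$. Induction with Theorems 2.1 and 3.3 now shows that
$$
A_{n_0+j}\ \text{ is }K_j^{-P}\text{-dense in }[z_j-\lambda,z_j+\lambda]\quad\text{for all }j\ge0. \tag{6}
$$

We first prove (ii). Choose an integer $c'$ with $2^{c'}\ge C_1/\epsilon_1$, and let $c=c'+n_0+n(\lambda)+1$. If $N\le cr$, babbling suffices. Otherwise, put
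$$
j=N-r-rn(\lambda)-n_0\ \ge\ (N-cr)+c'r,\qquad \epsilon=1/\operatorname{tow}(j).
$$
Since $\operatorname{tow}(i+1)\ge2\operatorname{tow}(i)$ for $i\ge0$, we have $C_1^r\epsilon\le\epsilon_1/\operatorname{tow}(N-cr)$.

By (3), $A_{N-r}\supset A_{n_0+j}+A_{rn(\lambda)}$. By (6) and Theorem 2.2(ii), this set is $\epsilon$-dense in a closed interval of length $r$.

Now add $r$ stages at the beginning of the game, one at a time, using Corollary 3.1 and Theorem 2.1(ii). At each addition, use as labels only the values constructed at the previous one. After $i$ additions, these values are $C_1^i\epsilon$-dense in a closed interval of length $r-i$, and all bins of the added stages have length at most $C_1^i\epsilon$. The case $i=r$ proves (ii).

Taking $r=1$ gives the lower bounds on $B_N$ and $1/D_N$. Theorem 2.1(iii) gives $\#V_N\ge B_{N+1}/q$. Together with Corollary 2.1, this proves (i) after increasing $c$, which preserves (ii). ∎

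## 4 Concluding Remarks

For the i.i.d. uniform source and $b\neq0$, every stage of the repeated game is finitely quantized, but there are two very different regimes. If the single-stage game only babbles, so does the repeated game. If it admits two bins, the largest number of bins is a tower whose height equals the horizon up to a constant.

We have not optimized $c(b)$, and we make no claim that the constructed equilibria minimize the total cost. The reduction to tilings uses the uniform density, and we leave open whether the same lower bound holds for other sources.

## Appendix A: Proof of Theorem 3.2

Put $\rho=K^{-2}$. Suppose that $a^*\in\mathbb R$ and $y^*=a^*\pm\rho$, and let $Y=A\cap[y^*-\rho^2,y^*+\rho^2]$. A *letter* is a map $T_yT_{y'}$ with $y,y'\in Y$. Its inverse is the letter $T_{y'}T_y$. A *word* is a composition of letters.

The displacement of a word depends only on $a$ and is holomorphic in $a$. For complex $a$ with $|a-a^*|\le10\rho$, a letter moves points by $O(\rho^2)$. Therefore words of length at most $K$ are defined and injective for $|a-a^*|\le9\rho$, and they move points by $O(\rho/K)$. By (4), each $T_y$ changes real areas by a factor $1+O(\rho)$ where $|a-a^*|\le20\rho$. So these words change areas by a factor $1+O(1/K)$.

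The following lemma is proved in Appendix B.

**Lemma A.1.** *There is $P=P(b)\ge20$ such that the following holds for large $K$. Suppose that $A$ is $K^{-P}$-dense in $[y^*-\rho^2,y^*+\rho^2]$. For every $e\in\{0,1\}^2$ and $t\in[3^{-M}K^{-P/2},K^{-P/2}]$, there is a word $g_{t,e}$ of length $O(4^d)$ with*
$$
\|g_{t,e}(p)-p-te\|\le t/K\qquad\text{for all }p=(a,w)\text{ with }|a-a^*|\le\rho .
$$

A word moves back and forth over the same bin, so it cannot be used as part of a tiling. We use words only to analyze the set of endpoints of runs. The argument shows that this set keeps growing in area until it nearly fills a square at precision $\eta$.

**Step 1: a time of slow growth.** With the sign given by the chosen direction, define for $1\le i\le K$
$$
a_0^*=a_0,\qquad y_i^*=a^*_{i-1}\pm\rho,\qquad a_i^*=a_{i-1}^*+\Lambda(\pm\rho),\qquad Y_i=A\cap[y_i^*-\rho^2,y_i^*+\rho^2].
$$
All these windows lie in $[a_0-5/K,a_0+5/K]$. Let $X_0$ be the closed square of side $\eta$ centered at $p_0$, and let
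$$
X_i=\bigcup_{y\in Y_i}T_yX_{i-1}.
$$

Let $\Delta_i$ be the largest value of $|a-a_i^*|$ on $X_i$. By (4), $\Delta_i\le(1+O(\rho))\Delta_{i-1}+3\rho^2$ as long as $\Delta_{i-1}\le\rho$. Hence $\Delta_i=O(\rho/K)$ for all $i\le K$, and every step equals $\pm2\rho+O(\rho/K)$.

Thus every point of $X_i$ is the endpoint of a run of the required kind, and $X_i$ lies within $O(1/K)$ of $p_0$. In particular, its area satisfies $|X_i|\le1$.

Put $\delta=K^{-1/2}$. Since $|X_0|=4^{-M}$ and $(1+\delta)^K>4^M$, there is $i\le K$ with $|X_i|\le(1+\delta)|X_{i-1}|$. Fix this $i$, and set $X=X_{i-1}$, $Y=Y_i$, $a^*=a_{i-1}^*$ and $y^*=y_i^*$.

**Step 2: almost invariance.** For $y,y'\in Y$, both $T_yX$ and $T_{y'}X$ lie in $X_i$. Hence
$$
|T_{y'}X\setminus T_yX|\le|X_i|-|T_yX|=O(\delta)|X| .
$$
Since $T_y$ is an involution, $T_yT_{y'}p\in X$ if and only if $T_{y'}p\in T_yX$. So each letter sends only a subset of area $O(\delta)|X|$ out of $X$.

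For a word $g$ of length $W\le K$, classify points by the first letter at which they leave $X$. The preceding letters change areas by a bounded factor, so
$$
|\{p\in X: g(p)\notin X\}|=O(W\delta)\,|X| . \tag{7}
$$

**Step 3: filling a square.** Define $\beta$ by $\beta/(1-\beta)=1-4/K$, so that $\beta<\frac12$ and $\beta=\frac12-O(1/K)$. Put $t_j=K^{-P/2}\beta^{j-1}$ for $1\le j\le M$. For $\mathbf e=(e_1,\dots,e_M)\in(\{0,1\}^2)^M$, let
$$
g_{\mathbf e}=g_{t_M,e_M}\circ\cdots\circ g_{t_1,e_1}.
$$
These $4^M$ words have length $O(M4^d)=K^{o(1)}$. Averaging (7) over $\mathbf e$, we find $p\in X$ such that $g_{\mathbf e}(p)\in X$ for all but a fraction $o(1)$ of the $\mathbf e$. All intermediate points satisfy $|a-a^*|=O(\rho/K)$, so Lemma A.1 applies to each factor.

Suppose that $\mathbf e$ and $\mathbf e'$ first differ at index $j$. The two orbits agree before that factor. Since $\sum_{l>j}t_l=(1-4/K)(t_j-t_M)$ and $\sum_{l\ge j}t_l\le2t_j$, we get
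$$
\|g_{\mathbf e}(p)-g_{\mathbf e'}(p)\|\ \ge\ t_j-\sum_{l>j}t_l-\frac2K\sum_{l\ge j}t_l\ \ge\ (1-4/K)\,t_M=:\bar t .
$$

The squares of side $\bar t$ centered at the points $g_{\mathbf e}(p)$ thus have disjoint interiors. They lie in
$$
Q=p+[-3t_1/K,\ 2t_1+3t_1/K]^2,
$$
which has side $\tau$. Their total area is
$$
4^M\bar t^{\,2}=(2t_1)^2(2\beta)^{2M-2}(1-4/K)^2=(1-O(M/K))\,\tau^2 .
$$
Those with centers in $X$ therefore cover all of $Q$ except for area $o(\tau^2)$. Since $\bar t\le\eta$, every covered point is within $\eta$ of $X$. ∎

## Appendix B: Proof of Lemma A.1

**Step 1: the infinitesimal motions.** By (4) and the involution property,
$$
T_yT_{y'}(a,w)=(a,w)+(y'-y)Z(y-a)+O(|y'-y|^2), \tag{8}
$$
uniformly for $a$ in a complex disc about $a^*$ whose radius depends only on $b$. Here
$$
Z=(\xi,\psi),\qquad \xi=\frac{4b}{\Lambda-2b},\qquad \psi=3\Lambda^2\xi=12b(\Lambda+2b)+12b^2\xi .
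$$

We claim that the six components of $F=(\xi,\xi',\xi'',\psi,\psi',\psi'')$ are linearly independent near $0$. Use $\ell=\Lambda(t)$ as the variable, so that $\frac{d}{dt}=\frac{4b}{\ell+2b}\frac{d}{d\ell}$. Then $\xi,\xi',\xi''$ are rational in $\ell$, with poles of orders exactly $1,2,3$ at $\ell=2b$. The function $\psi-12b^2\xi$ and its first two derivatives are nonzero multiples of $\ell+2b$, $(\ell+2b)^{-1}$ and $(\ell+2b)^{-3}$. These three are linearly independent and regular at $\ell=2b$, which proves the claim.

By analyticity, there is $\nu=\nu(b)$ such that $F(0),F'(0),\dots,F^{(\nu)}(0)$ span $\mathbb R^6$. Put
$$
P=16\nu+20,\qquad s_0=\rho^{4\nu+4},\qquad\text{so that}\quad K^{-P/2}=\rho s_0 .
$$

Choose $y_0,\dots,y_\nu\in Y$ within $\rho^2/2$ of $y^*$ and at mutual distances at least $\rho^2/(4\nu)$. For $0\le j\le\nu$, take the divided difference of $y\mapsto Z(y-a)$ at $y_0,\dots,y_j$. As a function of $a-a^*$, it converges to $Z^{(j)}(a^*-a)/j!$ as $K\to\infty$, uniformly on a fixed complex disc. The second-order Taylor polynomials of these limits span all pairs of polynomials of degree at most two.

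Let $R$ be such a pair, with real coefficients of modulus at most one in the variable $a-a^*$. For large $K$, it agrees to second order with a combination of the divided differences whose coefficients are real and $O(1)$. This combination is bounded on the fixed disc, so its Taylor remainder is $O(|a-a^*|^3)$. Expanding the divided differences gives
$$
\sum_{j=0}^\nu c_jZ(y_j-a)=R(a)+O(|a-a^*|^3),\qquad c_j=O(\rho^{-2\nu}). \tag{9}
$$

**Step 2: five basic motions.** Rescale both coordinates by $1/\rho$, and write $\zeta=(a-a^*)/\rho$. Consider the vector fields
$$
E_1=(1,0),\quad E_2=(\zeta,0),\quad E_3=(\zeta^2/2,0),\quad E_4=(0,\zeta),\quad E_5=(0,1).
$$
Let $\pi$ denote the first component, and let $[E,\tilde E]=(\pi E)\tilde E'-(\pi\tilde E)E'$. Each field is a bracket of two fields in the list:
$$
E_1=[E_1,E_2],\quad E_2=[E_1,E_3],\quad E_3=[E_2,E_3],\quad E_4=[E_2,E_4],\quad E_5=[E_1,E_4]. \tag{10}
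$$

We prove the following for $0\le j\le d$, with $\theta_j=(Cd)^{j+1}\rho$ and a sufficiently large constant $C$. Note that $\theta_j\le K^{-2+o(1)}$.

> $(\ast_j)$ For each $E$ in the list and each $s\in[s_0^{2^{j+1}},s_0^{2^j}]$, there is a word of length at most $(\nu+1)4^j$ whose rescaled displacement is within $\theta_js$ of $sE(\zeta)$ on the complex disc $|\zeta|\le3-j/d$.

For $j=0$, apply (9) to $R=\rho^2E(\zeta)$. Choose $y_i'\in A$ within $K^{-P}$ of $y_i+sc_i/\rho$. Since $sc_i/\rho=O(\rho^{2\nu+3})$, these points lie in $Y$. By (8) and (9), the product of the $\nu+1$ letters $T_{y_i}T_{y_i'}$ has unscaled displacement
$$
s\rho E(\zeta)+O\big(s\rho^2+K^{-P}+s^2\rho^{-4\nu-2}\big)\qquad(|\zeta|\le3).
$$
For $s_0^2\le s\le s_0$, each of the three error terms is at most $s\rho^2$. Dividing by $\rho$ proves $(\ast_0)$.

**Step 3: commutators.** Assume $(\ast_j)$ with $j<d$, and put $\varrho=3-j/d$. Let $g=\mathrm{id}+U$ and $h=\mathrm{id}+\tilde U$ be the words for $sE$ and $s\tilde E$. On $|\zeta|\le\varrho-1/(4d)$, Cauchy's estimates give
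$$
U'=sE'+O(d\theta_js),\qquad U''=O(d^2s),
$$
and likewise for $\tilde U$. Both displacements are $O(s)$. Taylor's formula therefore gives, on $|\zeta|\le\varrho-1/(2d)$,
$$
hg-gh=(\pi U)\tilde U'-(\pi\tilde U)U'+O(d^2s^3)=s^2[E,\tilde E]+O(d\theta_js^2), \tag{11}
$$
where we used $ds\le\theta_j$.

Let $p$ have first coordinate $\zeta$ with $|\zeta|\le\varrho-1/d$, and put $\bar p=(gh)^{-1}p$. Words of length at most $K$ move points by $O(1/K)$ in the rescaled coordinates, so (11) applies at $\bar p$. Moreover, $p-\bar p=gh(\bar p)-\bar p=O(s)$. Consequently,
$$
hg(gh)^{-1}(p)-p=hg(\bar p)-gh(\bar p)=s^2[E,\tilde E](\zeta)+O(d\theta_js^2).
$$
The implied constant does not depend on $j$ or $C$, because $\theta_j\le1$ for large $K$. The word $hg(gh)^{-1}$ has length at most $(\nu+1)4^{j+1}$. By (10), this proves $(\ast_{j+1})$.

The ranges in $(\ast_0),\dots,(\ast_d)$ cover $[s_0^{2M},s_0]$, which contains $s=t/\rho$ for every $t$ in the lemma. For $e=(1,0)$ and $e=(0,1)$, use the words for $sE_1$ and $sE_5$. For $e=(1,1)$ use their composition, and for $e=(0,0)$ use the empty word. On $|\zeta|\le1$, the rescaled error is at most $2\theta_ds\le s/K$. Undoing the scaling completes the proof. ∎
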